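# The Age-of-Information Cost of Finite Memory in Slotted ALOHA Without Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract**—We determine how device memory limits the average age of information (AoI) in slotted ALOHA without feedback. We consider $U$ identical devices that operate independently, in steady state, over a collision channel. A device receives an update with probability $\alpha$ per slot and can transmit it only in that slot. All results are for $U\to\infty$. We prove that a policy with $S$ states has an average AoI, normalized by $U$, of at least $\min_{G>0}(e^G-\frac12+\frac1{2S})/G$. The multi-threshold protocol of Ngo *et al.* attains this bound if $U\alpha\ge S$, and its two-state version is optimal among two-state policies for every fixed $U\alpha$. For every fixed $U\alpha$, we also find the optimum with unlimited memory. It is strictly below that of every policy based only on the time since the last transmission. The best $S$-state policy exceeds it by $(C+o(1))/S$ as $S\to\infty$, with an explicit constant $C>0$. Finally, we find an optimal battery-level policy for devices that harvest energy and receive updates sufficiently fast.

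## I. Introduction

A device that receives no acknowledgments does not know the AoI at the gateway. It can still improve freshness by remembering when it transmitted. Ngo *et al.* [1] observed that an energy-harvesting device does this implicitly: its battery empties at a transmission and then refills, so it acts as a noisy clock. They turned this observation into a protocol, called multi-threshold slotted ALOHA, in which a device with a stable power supply emulates a battery. A unit-sized emulated battery lowers the average AoI from about $2.72U$ to about $2.45U$. The optimal design of an adaptive policy without feedback was left open [1, Sec. VII-E].

A battery of capacity $E$ is a memory with $E+1$ states. This raises two questions. Could another protocol do better with the same memory? How much can be gained with more? We answer both for large networks.

### A. Related Works

*1) AoI in Random Access:* Memoryless slotted ALOHA achieves at best an average AoI of about $eU$ [2]. Feedback allows for large gains [3], [4]. Without feedback, Zhu *et al.* [5] considered updates generated at will and a random backoff drawn afresh after each transmission. They showed that the best such protocol achieves $2.156U$ asymptotically. Their optimum involves neither a memory constraint nor random update arrivals, and it is taken over protocols with independent inter-transmission times.

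*2) Policies Based on the Expected AoI:* Thresholds on an estimate of the AoI were used for a single energy-harvesting link in [6]. A linear recursion for the expected AoI appears also in [7]. We use this quantity too, both to design policies and to bound arbitrary finite-state ones.

*3) Precision of Finite-State Devices:* Aldous and Shepp [8] proved that the Erlang distribution is the least variable phase-type distribution of a given order. The inequality behind our Theorem 1 is a counterpart for erased transmissions, and we prove it directly. The construction in Theorem 4 borrows the idea of a point density from high-resolution quantization [9].

### B. Contribution

Our results hold for the model in Section II as $U\to\infty$.

- We give a lower bound for all $S$-state policies and all update rates. It is attained by the protocol of [1] when updates are frequent enough (Theorem 1). The bound decreases from $e$ at $S=1$ to the constant $2.156$ of [5] as $S\to\infty$.
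- For every fixed $U\alpha$, we show that no two-state policy improves on the unit-battery protocol of [1] (Theorem 2).
- For sufficiently fast harvesting and updates, we solve the optimization over battery-level policies, which was carried out numerically in [1]. In this regime, the optimal AoI increases with the harvesting rate (Theorem 3).
- For every fixed $U\alpha$, we find the minimum AoI over all policies. This answers the question in [1] for the collision channel. We also find the exact coefficient of the $1/S$ penalty due to finite memory, and we show that independent inter-transmission times are strictly suboptimal (Theorem 4).

### C. Paper Outline and Notation

Section II gives the model, and Section III represents a finite-state policy by a flow on a graph. Sections IV and V treat fixed and large memory, respectively. Section VI gives numerical examples, and Section VII concludes the paper. Auxiliary proofs are in the appendix. We write $x^+=\max\{x,0\}$ and $[t]=\{1,\dots,t\}$, with $[0]$ empty.

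## II. System Model

We consider $U$ slot-synchronous devices. In each slot, each device independently receives an update with probability $\alpha$, and either transmits it in that slot or discards it. An update is delivered if and only if no other device transmits in the same slot. There is no feedback. Except in Lemma 1(b) and Theorem 1, we take $\alpha=\lambda/U$ with $\lambda>0$ fixed.

### A. Medium Access Policies

Let $X_s\in\{0,1\}$ indicate a transmission by a given device in slot $s$. A *policy* is the law of a stationary process $(X_s)$ such that
$$\mathbb P[X_s=1\mid X_{s-1},X_{s-2},\dots]\le\alpha. \tag{1}$$
The devices run independent copies of the same policy. The *load* is $G=U\,\mathbb P[X_s=1]\le U\alpha$. We distinguish three classes.

An *$S$-state policy* is generated by a stationary Markov chain with at most $S$ states. Given the current state, the device jointly draws its next state and its transmission decision. In every state, it transmits with probability at most $\alpha$.

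A *battery-level policy* [1, Sec. II] has as its state a battery level $b\in\{0,\dots,E\}$. In each slot, the device harvests one energy unit with probability $\gamma$, subject to the capacity $E$. On receiving an update, it either stays silent or transmits with between $1$ and $b$ units, with probabilities that depend on $b$. This is an $(E+1)$-state policy. Multi-threshold slotted ALOHA emulates such a policy with $\gamma$ chosen freely [1, Th. 4].

A *renewal policy* has independent and identically distributed (i.i.d.) inter-transmission times. Equivalently, its transmission probability given its past transmissions depends only on the time since the last one.

### B. Age of Information

As in [1], the AoI grows linearly and is reset to $1$ at the end of a slot with a delivery. Its steady-state average is
$$\bar\Delta=\frac12+\sum_{t\ge0}\mathbb P[\text{the device has no delivery in slots }[t]]. \tag{2}$$
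We disregard policies with $\bar\Delta=\infty$. We denote by $\Delta^*_S$ the infimum of $\bar\Delta$ over $S$-state policies, and by $\Delta^*_\infty$ the infimum over all policies.

## III. Markov Analysis of a Finite-State Device

### A. The Virtual Age

Fix $q\in(0,1)$ and let $p=1-q$. Define the *virtual age* $V_s=\frac1U\sum_{t\ge0}q^{X_{s-1}+\dots+X_{s-t}}$. It satisfies
$$V_{s+1}=q^{X_s}V_s+1/U. \tag{3}$$
If each transmission were lost independently with probability $q$, then by (2) the average AoI would be $\hat\Delta(q)=\frac12+U\,\mathbb E[V_s]$. The next lemma, proved in Appendix A, relates this quantity to $\bar\Delta$.

**Lemma 1 (Collisions as erasures).** As $U\to\infty$, the following hold.

(a) If $\alpha=\lambda/U$, then $\bar\Delta=(1+o(1))\hat\Delta(1-e^{-G})$, uniformly over policies.

(b) For arbitrary $\alpha$, consider policies with $\bar\Delta=O(U)$. Their loads stay in a compact subset of $(0,\infty)$, and $\bar\Delta\ge(1-o(1))\hat\Delta\big(1-(1-G/U)^{U-1}\big)$.

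### B. Flow Representation

A *design* consists of a parameter $q\in(0,1)$ and a finite directed multigraph. Its states have weights $\nu_i>0$ that sum to one. Its edges have flows $f_e>0$ and are either marked (transmissions) or unmarked. We require that:

- inflow equals outflow at every state;
- every self-loop is marked, and every connected component has a marked edge;
- the marked outflow $\mu_i$ of state $i$ satisfies $\mu_i\le\lambda\nu_i$.

The load is $G=\sum_i\mu_i$. The design is *consistent* if $q=1-e^{-G}$.

Let $q_e=q$ for marked edges and $q_e=1$ otherwise. For an edge $e$ from $i$ to $j$, write $d_e=m_j-q_em_i$, where the *state ages* $m_i$ solve
$$\sum_{e\text{ into }j}f_ed_e=\nu_j\qquad\text{for all }j. \tag{4}$$
This system is nonsingular. Indeed, flow conservation makes each component strongly connected. A solution of the homogeneous system therefore has constant modulus on each component, by the maximum principle, and a marked edge forces this modulus to be zero. The *cost* of the design is $D=\sum_i\nu_im_i$.

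**Lemma 2 (Policies and designs).** For every $q$, an $S$-state policy yields a design with at most $S$ states, the same load, and $\hat\Delta(q)=\frac12+UD$. Every design arises in this way for all large $U$, and has $m_i>0$. Consequently, $\Delta^*_S/U$ converges to the infimum $D_S(\lambda)$ of the costs of consistent designs with at most $S$ states.

*Proof:* Let $\nu$ be the stationary distribution. Give each transition from $i$ a flow equal to $U\nu_i$ times its probability. Delete silent self-loops and states of zero probability. Given the current state, the transition is independent of $V_s$. Hence, averaging (3) shows that $m_i=\mathbb E[V_s\mid\text{state }i\text{ at the start of slot }s]$ solves (4).

Conversely, use $f_e/(U\nu_i)$ as transition probabilities and assign the remaining probability to silent self-loops. The last claim follows from Lemma 1(a). ∎

### C. A Balance Identity

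For a function $\chi$ with a Lipschitz derivative, let
$$B_\chi(x,y)=\chi(y)-\chi(x)-\chi'(y)(y-x)=-\int_x^y(z-x)\chi''(z)\,dz.$$

**Lemma 3 (Balance identity).** Every design satisfies
$$\sum_i\mu_i\big(\chi(m_i)-\chi(qm_i)\big)=\sum_i\nu_i\chi'(m_i)+\sum_{e:\,i\to j}f_eB_\chi(q_em_i,m_j). \tag{5}$$

*Proof:* By flow conservation, the left side equals $\sum_ef_e(\chi(m_j)-\chi(q_em_i))$. Write each difference as $\chi'(m_j)d_e+B_\chi(q_em_i,m_j)$ and apply (4). ∎

Taking $\chi(x)=x$ and $\chi(x)=x^2$, we obtain
$$p\sum_i\mu_im_i=1,\qquad 2D=(1-q^2)\sum_i\mu_im_i^2+\sum_ef_ed_e^2. \tag{6}$$
The first identity and the Cauchy–Schwarz inequality give
$$\sum_i\mu_im_i^2\ge\frac1{p^2G}. \tag{7}$$
If the design is a single cycle with one marked edge, then (7) is an equality and $d_e=\nu_j/G$. In this case,
$$D=\frac{1/p-1/2}{G}+\frac1{2G}\sum_i\nu_i^2. \tag{8}$$

## IV. AoI Analysis for a Fixed Number of States

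### A. Frequent Updates

Let
$$\kappa_S=\min_{G>0}\frac{e^G-\frac12+\frac1{2S}}{G}.$$
The minimizer $G_S\in(0,1]$ solves $(1-G)e^G=\frac12-\frac1{2S}$, and $\kappa_S=e^{G_S}$.

**Theorem 1 (Minimum AoI with $S$ states).** Fix $S$ and let $\alpha\in(0,1]$ depend arbitrarily on $U$. Then $\liminf_{U\to\infty}\Delta_S^*/U\ge\kappa_S$. If $U\alpha\ge SG_S$ for all large $U$, then $\Delta_S^*/U\to\kappa_S$. For $S\ge2$, this limit is attained by multi-threshold slotted ALOHA with $E=S-1$.

*Proof:* Decompose the flow of a design into flows on simple cycles. Each cycle has at most $S$ edges. Along a cycle, $\sum_ed_e=p\sum m_i$, where the second sum runs over the tails of its marked edges. Since $m_i>0$,
$$\sum_ed_e^2\ge\frac{p^2}{S}\Big(\sum m_i\Big)^2\ge\frac{p^2}S\sum m_i^2.$$
Summing over the cycles, weighted by their flows, and using (6) and (7), we get
$$2D\ge\Big(1-q^2+\frac{p^2}S\Big)\sum_i\mu_im_i^2\ge\frac{2/p-1+1/S}{G}.$$
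This bound does not use the constraint $\mu_i\le\lambda\nu_i$. The converse thus follows from Lemma 1(b) and the first claim of Lemma 2, with $p=(1-G/U)^{U-1}=e^{-G}+o(1)$.

By (8), the consistent cycle with $\nu_i=1/S$ and load $G_S$ has cost $\kappa_S$. It is feasible for $\lambda=SG_S$, and the resulting policy remains feasible for larger $\alpha$.

To realize it with a battery, set $\gamma=SG_S/U$. Let the device transmit only when its battery is full, with all its energy and with probability $SG_S/U$ per slot. Harvesting during a transmission slot changes the flows by $O(1/U)$. This does not affect the limit, because (4) is nonsingular. ∎

### B. One Bit of Memory

**Theorem 2 (Two states, all update rates).** For every $\lambda>0$,
$$D_2(\lambda)=\min_{0<G\le\lambda}\Big\{\frac{e^G}G-t_G(1-Gt_G)\Big\},\qquad t_G=\max\Big\{\frac1\lambda,\frac1{2G}\Big\}.$$
This value is attained asymptotically by multi-threshold slotted ALOHA with $E=1$.

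*Proof:* A one-state design has cost $1/(pG)$, and $Gt_G\le1$, so it satisfies the lower bound. For two states, order them so that $\delta=m_2-m_1\ge0$. By (6),
$$\frac1{pG}-D=\delta\Big(\frac{\mu_2}G-\nu_2\Big),\qquad pm_2\ge\frac1G.$$
Suppose that the first quantity is positive. Then $t=\nu_2/\mu_2$ satisfies $1/\lambda\le t<1/G\le pm_2$.

Every edge into state $2$ has $d_e\ge\min\{\delta,pm_2\}$, and the inflow of this state is at least $\mu_2$. Hence (4) gives $t\ge\min\{\delta,pm_2\}$, and so $\delta\le t$. Therefore,
$$\frac1{pG}-D=\delta\mu_2\Big(\frac1G-t\Big)\le t(1-Gt)\le t_G(1-Gt_G).$$
By (8), the cycle with $\nu_2=Gt_G$ and a marked edge out of state $2$ achieves equality. It reduces to a single state if $G=\lambda$. It is realized with a unit battery as in Theorem 1. ∎

### C. Fast Energy Harvesting

With a physical battery, $\gamma$ is not a design parameter. Ngo *et al.* found numerically that a large $\gamma$ can worsen the optimized AoI [1, Fig. 12]. The next theorem quantifies this effect.

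**Theorem 3 (Optimal battery-level policy).** Let $\gamma=\eta/U$, with $E$, $\eta$, and $\lambda$ fixed. Suppose that $\eta\ge E+1$ and $E/\eta+1/\lambda\le1$. Then the infimum of $\bar\Delta/U$ over battery-level policies converges to
$$\min_{0<G\le1}\Big\{\frac{e^G}G-\frac E\eta+\frac{E(E+1)G}{2\eta^2}\Big\}. \tag{9}$$
This value increases with $\eta$. It is attained by transmitting only with a full battery, with all the energy and a suitable probability.

*Proof:* Unmarked edges raise the battery level by one, and marked edges never raise it. The unmarked flow into level $b$ thus equals the marked flow from levels at least $b$ to levels below $b$. None of these marked edges ends at $b$, so the total inflow of $b$ is at most $G$. By (4) and the Cauchy–Schwarz inequality, $\sum_ef_ed_e^2\ge\sum_b\nu_b^2/G$. By (6) and (7), the right side of (8) is therefore a lower bound on $D$.

For $b<E$, the upward flow out of $b$ lies between $\nu_b\eta(1-\alpha)$ and $G$. Up to an error $o(1)$ in the bound, we may thus impose $\nu_b\le G/\eta$. Under this constraint, $\sum_b\nu_b^2$ is minimized by $\nu_b=\min\{G/\eta,1/(E+1)\}$ for $b<E$.

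With $p=e^{-G}$, the resulting bound is the function in (9) for $G\le\eta/(E+1)$. For larger $G$, it is the function that defines $\kappa_{E+1}$. The bound is continuous and increasing for $G\ge1$, which proves the converse.

For $G\le1$, the cycle with $\nu_b=G/\eta$ for $b<E$ is feasible, because $\nu_E=1-EG/\eta\ge G/\lambda$. It attains the bound and is realized as in Theorem 1. Finally, the function in (9) increases in $\eta$ for $\eta\ge(E+1)G$. ∎

## V. The Case of Large Memory

For fixed $\lambda$, the condition $\lambda\ge SG_S$ fails once $S$ is large. The device must then wait for updates, and it benefits from remembering how long it waited.

### A. The Limit and the Memory Penalty

Let $\xi,\xi_0,\xi_1,\dots$ be i.i.d. exponential random variables with rate $\lambda$. For $q\in(0,1)$ and $\tau\ge0$, let $Z=\sum_{k\ge0}q^k\xi_k$, a series familiar from the analysis of congestion control [10]. Let $Z_\tau$ denote $Z$ conditioned on $Z>\tau$. Define
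$$\Gamma(q,\tau)=\frac1{p\,\mathbb E[Z_\tau]},\qquad\varphi(x)=\Gamma\,\mathbb P[qZ_\tau<x<Z_\tau].$$
The function $\varphi$ is a probability density with mean
$$A(q,\tau)=\frac{1/p-1/2}{\Gamma}+\frac{\Gamma(1-q^2)}2\operatorname{Var}(Z_\tau). \tag{10}$$
Intuitively, $\Gamma$ and $\varphi$ are the load and the virtual-age density of a device that transmits each update arriving when its virtual age exceeds $\tau$. The proofs do not rely on this interpretation.

Next, start from $x_0=x$, iterate $x_{k+1}=q(x_k+\xi_k)$, and set
$$w(x)=\mathbb E\big[q^{2K}\big],\qquad K=\inf\{k\ge0:x_k<\tau\}.$$

Since $Z$ has a positive density on $(0,\infty)$, the load $\Gamma(q,\tau)$ decreases continuously and strictly from $\lambda$ to $0$ as $\tau$ grows. For $G\in(0,\lambda]$, set $q=1-e^{-G}$, let $\tau(G)$ solve $\Gamma(q,\tau)=G$, and define
$$\Lambda(G)=A(q,\tau(G)),\qquad I(G)=\int_0^\infty\sqrt{\varphi(x)w(x)}\,dx.$$

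**Theorem 4 (Unlimited memory and the $1/S$ law).** Fix $\lambda>0$.

(a) As $U\to\infty$, $\Delta_\infty^*/U$ converges to $D_\infty(\lambda)=\min_{0<G\le\lambda}\Lambda(G)$.

(b) As $S\to\infty$,
$$D_S(\lambda)=D_\infty(\lambda)+\frac{C(\lambda)+o(1)}S,\qquad C(\lambda)=\min_{G:\,\Lambda(G)=D_\infty(\lambda)}\frac{I(G)^2}2\in(0,\infty).$$

(c) The infimum of $\bar\Delta/U$ over renewal policies converges to $\min_{0<G\le\lambda}\Lambda_{\rm r}(G)$, where
$$\Lambda_{\rm r}(G)=\frac{e^G-1/2}G+\frac G{2\lambda^2}.$$
This limit is strictly larger than $D_\infty(\lambda)$.

Appendix B proves (c). It also shows that $\Lambda$ is continuous, that it tends to infinity as $G\to0$, and that its minimizers lie in $(0,\lambda)$. We prove (a) and (b) in the rest of this section.

### B. A Potential Function

Fix $(q,\tau)$. We need three properties of $w$.

- It is nonincreasing, and it is positive if $\tau>0$.
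- It satisfies $w(x)\le\min\{1,\tau^2/x^2\}$, because $xq^K\le\tau$.
- For $\tau>0$, it is jointly continuous in $(x,q,\tau)$ at $x\ne\tau$. This follows by bounded convergence, since $x_k$ has a density for $k\ge1$.

In particular, $0<I(G)<\infty$ for $G<\lambda$. Define the concave function $h$ by
$$h(0)=0,\qquad h'(x)=\frac1{\lambda p}+\int_x^\infty w(y)\,dy.$$
Set $\psi(x)=h(x)-h(qx)$, $c=\psi(\tau)$, and $g=\tau+h'(\tau)$.

**Lemma 4 (Optimality equation).** The function $\psi$ is strictly increasing, and
$$x+h'(x)=g+\lambda(\psi(x)-c)^+,\qquad x\ge0. \tag{11}$$
Moreover, for every $\theta\ge0$,
$$A(q,\theta)\ge g-c\,\Gamma(q,\theta),\quad\text{with equality for }\theta=\tau. \tag{12}$$

*Proof:* For $x\ge\tau$, we have $w(x)=q^2\int_x^\infty\lambda e^{-\lambda(y-x)}w(qy)\,dy$. Thus $w'(x)=\lambda(w(x)-q^2w(qx))$ almost everywhere, and
$$\psi'(x)=\frac1\lambda+\int_x^\infty\big(w(y)-q^2w(qy)\big)dy=\frac{1-w(x)}\lambda>0.$$
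On $[0,\tau)$, we have $w=1$ and $\psi''=q^2-1<0$, so $\psi'>0$ there as well. The two sides of (11) agree at $\tau$ and have the same derivative on either side of it. This proves (11).

Since $Z$ has the same law as $qZ+\xi$, its tail $T(x)=\mathbb P[Z>x]$ satisfies
$$-T'(x)=\lambda\big(T(x)-T(x/q)\big). \tag{13}$$
Let $\varphi_\theta$ be the density $\varphi$ for the threshold $\theta$, and let $\Gamma=\Gamma(q,\theta)$. By (13), on $(\theta,\infty)$ the function $\lambda\varphi_\theta$ equals $\Gamma$ times the density of $Z_\theta$. Hence
$$\int\lambda(\psi-c)^+\varphi_\theta\ge\Gamma\,\mathbb E[\psi(Z_\theta)-c],$$
with equality for $\theta=\tau$. Also, $\int h'\varphi_\theta=\Gamma\,\mathbb E[\psi(Z_\theta)]$. Integrating (11) against $\varphi_\theta$ gives (12). ∎

We can now prove the converse in Theorem 4(a). Consider any policy with load $G$, and take $q=1-e^{-G}$ and $\tau=\tau(G)$. By (3) and concavity,
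$$h(V_{s+1})-h(q^{X_s}V_s)\ge h'(V_{s+1})/U.$$
Taking expectations, and using stationarity and then (1), we obtain
$$\mathbb E[h'(V_s)]\le U\,\mathbb E[X_s\psi(V_s)]\le cG+\lambda\,\mathbb E[(\psi(V_s)-c)^+].$$
By (11) and (12), $\mathbb E[V_s]\ge g-cG=\Lambda(G)$. Lemma 1(a) completes the converse. The achievability in (a) will follow from (b).

For designs, the same calculation is exact. Take a design with parameter $q$ and any $\tau\ge0$. Combining (5) and (11), we get
$$D=g-cG+R+Q, \tag{14}$$
where
$$R=\sum_i\Big[(\lambda\nu_i-\mu_i)(\psi(m_i)-c)^++\mu_i(c-\psi(m_i))^+\Big],$$
$$Q=\sum_{e:\,i\to j}f_e\int_{q_em_i}^{m_j}(z-q_em_i)\,w(z)\,dz.$$
All summands are nonnegative. The term $R$ penalizes decisions that deviate from the threshold rule. The term $Q$ penalizes the use of finitely many state ages. If both are small, the design is close to the threshold rule, as we prove in Appendix C.

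**Lemma 5 (Stability).** Consider a sequence of designs and thresholds whose parameters converge to $q\in(0,1)$ and $\tau>0$, with $R+Q\to0$. Regard $\nu$ and $\mu$ as measures with masses $\nu_i$ and $\mu_i$ at the points $m_i$. Then $\nu$ converges weakly to the law with density $\varphi$, and $\mu$ converges weakly to $\Gamma(q,\tau)$ times the law of $Z_\tau$. In particular, $G\to\Gamma(q,\tau)$.

### C. Achievability

Fix a minimizer $G^*$ of $\Lambda$, with associated $q,\tau,\varphi,w$, and $I$. We construct a ladder that the device climbs while silent and descends when it transmits. It resembles the protocol of [1], but the climbing rate depends on the level.

*1) State ages:* Fix $\epsilon\in(0,1)$ and define the probability density
$$\sigma(x)=(1-\epsilon)\frac{\sqrt{\varphi(x)w(x)}}I+\frac\epsilon{(1+x)^2}.$$
Let $0=m_0<m_1<\dots<m_{n-1}$ be the solutions of $\int_0^{m_j}\sigma=j/S$ that do not exceed $S^{2/5}$. Set $m_n=m_{n-1}+1/\lambda$. The states are $1,\dots,n$, and $n\le S$.

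Write $\delta_j=m_j-m_{j-1}$. For large $S$, we have $m_{n-1}\ge S^{2/5}-1$ and
$$\delta_j\le\frac{(1+m_j)^2}{\epsilon S}=O(S^{-1/5}),\qquad j<n. \tag{15}$$
Let $r(i)$ be the smallest $j$ with $m_j>qm_i$. For large $S$, $r(i)<i$ whenever $m_i\ge\tau/2$.

*2) Flows:* For a real parameter $y$, let $a_i=\lambda\min\{1,(i-y)^+\}$ and $\tilde\tau=m_{\lceil y\rceil}$. We restrict $y$ to the interval on which $\tilde\tau\in[\tau/2,2\tau]$.

Put a marked flow $\mu_i=a_i\nu_i$ from $i$ to $r(i)$, and an unmarked flow
$$J_j=\sum_{i\ge j:\ r(i)<j}\mu_i$$
from $j-1$ to $j$. These flows are conserved, and (4) becomes
$$\nu_j=\delta_jJ_j+\sum_{i:\,r(i)=j}\mu_i(m_j-qm_i). \tag{16}$$
For $j=n$, this holds automatically, because $\delta_n=1/\lambda$.

Set $\nu_n=1$ and solve (16) for $j=n-1,\dots,1$. The right side involves only higher states and the term $\delta_ja_j\nu_j$, where $\delta_ja_j<1$. The solution is therefore nonnegative and continuous in $y$. Normalize it to sum to one, and delete the states with $\nu_j=0$, which carry no flow. We obtain a design with parameter $q$ and state ages $m_j$.

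*3) Load:* Apply (14) with the threshold $\tilde\tau$, and mark the associated quantities with tildes. By construction, $R=0$. Every edge into $j$ has $0<d_e\le\delta_j$, so (4) gives
$$Q\le\frac12\sum_j\nu_j\delta_j\tilde w(m_{j-1}). \tag{17}$$
By (15) and the decay of $\tilde w$, we have $Q\to0$ uniformly in $y$.

By Lemma 5, the loads at the two ends of the range of $y$ approach $\Gamma(q,\tau/2)>G^*$ and $\Gamma(q,2\tau)<G^*$. For large $S$, we can thus choose $y$ so that the load is exactly $G^*$. The design is then consistent. Lemma 5 and the strict monotonicity of $\Gamma$ imply that $\tilde\tau\to\tau$.

*4) Cost:* By (14) and (12),
$$D=\tilde g-\tilde cG^*+Q\le D_\infty(\lambda)+Q.$$
Since $\nu_n\le D/m_n$, the term $j=n$ in (17) is $O(S^{-6/5})$. For $j<n$, the numbers $S\delta_j\tilde w(m_{j-1})$ are uniformly bounded, by (15). They converge to $w(x)/\sigma(x)$ whenever $m_j\to x\ne\tau$. Since $\nu$ converges weakly to the density $\varphi$,
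$$\limsup_{S\to\infty}SQ\le\frac12\int_0^\infty\frac{\varphi w}\sigma\le\frac{I^2}{2(1-\epsilon)}.$$
Letting $\epsilon\to0$, we obtain $\limsup S(D_S-D_\infty)\le I(G^*)^2/2$ for every minimizer $G^*$.

### D. Converse

Take consistent designs with at most $S$ states and $D\le D_S+S^{-2}$, along a subsequence that attains $\liminf S(D_S-D_\infty)$. With $\tau=\tau(G)$, (12) and (14) give
$$D=\Lambda(G)+R+Q.$$
By the achievability result, $R+Q=O(1/S)$ and $\Lambda(G)\to D_\infty$. Passing to a further subsequence, $G$ converges to a minimizer $G^*$, and Lemma 5 applies. We write $w_S$ for the function $w$ of the $S$th design, and $\varphi,w$ for the functions at $G^*$. Since $D-D_\infty\ge Q$, it suffices to bound $Q$ from below.

*1) Flow across a level:* For $x>0$, define three flows over edges $i\to j$:

- $J(x)$, the unmarked flow with $m_i<x<m_j$;
- $F(x)$, the marked flow with $qm_i<x<m_i$;
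- $H(x)$, the marked flow with $qm_i<x<m_j$.

By conservation, $\sum_ef_e(\mathbf 1\{m_j>x\}-\mathbf 1\{m_i>x\})=0$. Adding and subtracting $\mathbf 1\{qm_i>x\}$ in the marked terms shows that $J\ge F-H$, except at finitely many points. By Lemma 5, $F\to\varphi$ pointwise.

Fix $L>\tau(G^*)$. There is a $w_0>0$ such that $w_S\ge w_0$ on $[0,L]$ for large $S$. For a marked edge, let $\ell_e$ be the length of $(qm_i,m_j)\cap[0,L]$. This edge contributes at least $f_ew_0\ell_e^2/2$ to $Q$. Hence
$$\int_0^LH=\sum_{e\text{ marked}}f_e\ell_e\le\sqrt{2\lambda Q/w_0}\to0.$$

*2) Cost of carrying this flow:* Fix $\epsilon>0$. The state ages and the multiples of $\epsilon$ divide $[0,L]$ into at most $M=S+1+L/\epsilon$ intervals. On each of them, $J$ is constant.

Consider an interval of length $\delta$ with right endpoint $z$. Its share of the integrals in $Q$ that belong to upward unmarked edges is at least $J\delta^2w_S(z)/2$. Moreover, $w_S(z)\ge w_S(x+\epsilon)$ for every $x$ in the interval. The Cauchy–Schwarz inequality gives
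$$Q\ge\frac1{2M}\Big(\int_0^L\sqrt{J(x)\,w_S(x+\epsilon)}\,dx\Big)^2.$$
Using $\sqrt J\ge\sqrt F-\sqrt H$ and Fatou's lemma, we obtain
$$\liminf SQ\ge\frac12\Big(\int_0^L\sqrt{\varphi(x)\,w(x+\epsilon)}\,dx\Big)^2.$$
Letting $\epsilon\to0$ and $L\to\infty$ gives $\liminf S(D_S-D_\infty)\ge I(G^*)^2/2$. Since the achievability bound holds for every minimizer, $G^*$ attains the minimum that defines $C(\lambda)$. This completes the proof of Theorem 4(a) and (b). ∎

## VI. Numerical Examples and Discussions

The values below are rounded evaluations of the formulas above and are not used in the proofs. To evaluate (10), we used the expansion
$$T(x)\propto\sum_{k\ge0}\frac{(-1)^kq^{k(k+1)/2}}{\prod_{i=1}^k(1-q^i)}\,e^{-\lambda x/q^k}.$$

### A. Impact of Memory With Frequent Updates

| $S$ | 1 | 2 | 4 | 9 | 16 | $\to\infty$ |
|---|---|---|---|---|---|---|
| $\kappa_S$ | 2.718 | 2.455 | 2.311 | 2.226 | 2.196 | 2.156 |

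One bit provides about 47% of the total reduction, and four bits about 93%. The curve in [1, Fig. 13] flattens at about $2.455$ for $U\alpha$ between $1.7$ and $1.9$. Theorem 1 explains both observations, since $\kappa_2\approx2.455$ and $2G_2\approx1.796$.

For $E=8$ and decoding without capture, [1, Fig. 11] reports a normalized AoI of about $2.32$. Noise only removes deliveries, so our converse applies. In a large network, no battery-level policy with this capacity goes below $\kappa_9\approx2.226$, whatever the update and harvesting rates.

### B. Impact of Memory With Sporadic Updates

| $\lambda$ | Memoryless | Two states | Best renewal policy | $D_\infty(\lambda)$ |
|---|---|---|---|---|
| 1 | 2.718 | 2.572 | 2.502 | 2.444 |
| 2 | 2.718 | 2.455 | 2.249 | 2.224 |

At $\lambda=2$, the adaptive strategy in [1, Fig. 13] can thus be improved by about 9.4%, and by no more.

Renewal policies fall short because the last transmission may have failed. A long wait before that transmission leaves a high virtual age after it, so the next transmission should come sooner. A renewal policy discards this information.

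## VII. Conclusions

We characterized the tradeoff between memory and average AoI in large slotted ALOHA networks without feedback. The battery emulation of [1] makes optimal use of two states at every fixed $U\alpha$, and of $S$ states when $U\alpha\ge SG_S$. For fixed $U\alpha$ and large $S$, a ladder that tracks the expected AoI approaches the optimum over all policies with the smallest possible $1/S$ coefficient.

We have not found a closed form for $D_S(\lambda)$ when $S\ge3$ and $\lambda<SG_S$. Capture, storage or retransmission of updates, and policies that use device identities or a common time origin are outside our model.

## Appendix

### A. Proof of Lemma 1

Let $N_t$ count the points of a stationary random set of slots in $[t]$. If $N_t=k$, then at least one of $k+1$ disjoint blocks of length $\lfloor t/(k+1)\rfloor$ is empty. Therefore,
$$\sum_{t\ge0}\mathbb P[N_t=k]\le(k+1)^2\sum_{t\ge0}\mathbb P[N_t=0]. \tag{18}$$

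*(a)* Let $q=1-e^{-G}$. Fix $k$ slots, and let $\beta$ be the probability that each contains a transmission of another device. By (1) and the Bonferroni inequalities, a device is silent in $i$ given slots with probability $1-iG/U+O(i^2\alpha^2)$. Inclusion–exclusion gives
$$\beta=\sum_{i=0}^k(-1)^i\binom kie^{-iG}+o(1)=q^k+o(1),$$
uniformly over policies and over the choice of the $k$ slots.

For $U\ge2\lambda$, (1) also shows that a slot is free of interference with conditional probability at least $(1-\alpha)^{U-1}\ge e^{-2\lambda}$, given the past. Thus $|\beta-q^k|\le(1-e^{-2\lambda})^k$.

Now condition on the transmissions of the device of interest in (2), and apply (18) to them. The last sum in (18) is at most $\min\{\bar\Delta,\hat\Delta\}$. Hence
$$|\bar\Delta-\hat\Delta|\le\min\{\bar\Delta,\hat\Delta\}\sum_{k\ge1}(k+1)^2\sup|\beta-q^k|.$$
The sum tends to zero by dominated convergence.

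*(b)* Let $\rho=G/U$. A union bound in (2) gives $\bar\Delta\ge1/(2\rho(1-\rho)^{U-1})$, which proves the claim about the load.

Replace the other devices, one at a time, by devices that transmit independently in each slot with probability $\rho$. At each step, let $N_t$ count the deliveries that would occur in $[t]$ if the device being replaced were silent. Condition on the slots of these deliveries.

If $N_t\le1$, the probability of no delivery is unchanged by the replacement. If $N_t=k\ge2$, it increases by at most $\rho^k$. By (2) and (18), each replacement multiplies the average AoI by at most $1+\sum_{k\ge2}(k+1)^2\rho^k=1+O(U^{-2})$. The claim follows after $U-1$ replacements. ∎

### B. Properties of $\Lambda$ and Proof of Theorem 4(c)

The variable $Z$ has a density and depends continuously on $q$ in mean square. Hence $\Gamma$ and $A$ are continuous. By the strict monotonicity of $\Gamma$, so are $\tau(G)$ and $\Lambda(G)$. By (10), $\Lambda(G)\to\infty$ as $G\to0$.

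Integrating (13) from $\tau$ gives, for $x\ge\tau$,
$$\mathbb P[Z_\tau>x]=e^{-\lambda(x-\tau)}+\int_\tau^x\lambda e^{-\lambda(x-z)}\,\mathbb P[qZ_\tau>z]\,dz.$$
Thus $Z_\tau$ has the same law as $\max\{\tau,qZ_\tau\}+\xi$. The map $x\mapsto\max\{\tau,x\}$ is 1-Lipschitz. It is constant on $(q\tau,\tau)$, where $qZ_\tau$ has a positive density. For $\tau>0$, it follows that
$$\operatorname{Var}(Z_\tau)<q^2\operatorname{Var}(Z_\tau)+\lambda^{-2}.$$
By (10), $\Lambda<\Lambda_{\rm r}$ on $(0,\lambda)$.

At $G=\lambda$, both functions equal $e^\lambda/\lambda$, and $\Lambda_{\rm r}'(\lambda)=(1-(1-\lambda)e^\lambda)/\lambda^2>0$. Neither function is therefore minimized at $\lambda$, and $\min\Lambda<\min\Lambda_{\rm r}$.

Consider now a renewal policy with inter-transmission time $Y$, so that $\mathbb E[Y]=U/G$. Under independent erasures, the inter-delivery time $W$ is a geometric sum of copies of $Y$. The formula $\hat\Delta=1+\mathbb E[W^2]/(2\mathbb E[W])$ [1, Th. 1] gives
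$$\frac{\hat\Delta-1}U=\frac{1/p-1/2}G+\frac G2\operatorname{Var}(Y/U).$$

By (1), $\mathbb P[Y=y\mid Y\ge y]\le\alpha$. Interpolate $-\ln\mathbb P[Y>y]$ linearly between the integers. The resulting function has slope at most $a=-\ln(1-\alpha)$. Applying its generalized inverse to a unit exponential variable, and rounding up, produces $Y$. The inverse expands distances by a factor of at least $1/a$, and rounding changes the standard deviation by at most $1/2$. Hence $\operatorname{Var}(Y/U)\ge\lambda^{-2}-o(1)$.

A deterministic backoff followed by transmission of the next update attains this bound. Lemma 1(a) completes the proof. ∎

### C. Proof of Lemma 5

By the properties of $w$ and dominated convergence, $c$ and $g$ converge, and $\psi$ converges locally uniformly. By (14), the means $D$ of the measures $\nu$ are bounded. Since $\mu\le\lambda\nu$, both sequences of measures are tight. Let $(\nu,\mu)$ now denote any subsequential limit. Because $R\to0$ and $\psi$ is strictly increasing, we have $\mu=0$ on $[0,\tau)$ and $\mu=\lambda\nu$ on $(\tau,\infty)$.

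Let $\chi$ be twice continuously differentiable with compact support in $[0,\infty)$. Eventually along the sequence, $|\chi''|$ is bounded by a fixed multiple of $w$. The last sum in (5) is then $O(Q)$, and in the limit
$$\int\chi'\,d\nu=\int\big(\chi(x)-\chi(qx)\big)\,\mu(dx).$$
Hence $\nu$ has the density $x\mapsto\mu((x,x/q))$. In particular, $\mu$ has no atoms, and its tail $x\mapsto\mu((x,\infty))$ satisfies (13) for $x>\tau$.

Subtract from this tail the multiple of $T$ that agrees with it at $\tau$. The difference $u$ vanishes at $\tau$ and at infinity, and it satisfies
$$u(x)=\int_\tau^x\lambda e^{-\lambda(x-z)}u(z/q)\,dz,\qquad x\ge\tau.$$
At a point $x\ge\tau$ where $|u|$ is largest, this gives $|u(x)|\le(1-e^{-\lambda(x-\tau)})|u(x)|$. Thus $u=0$, and $\mu$ is a multiple of the law of $Z_\tau$.

Since $\nu$ has total mass one, this multiple is $\Gamma(q,\tau)$, and the density of $\nu$ is $\varphi$. All subsequential limits coincide, which proves the lemma. ∎
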